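# THE ORDER OF THE MINIMAX BIAS OF REGRESSION M–ESTIMATES WITH A GENERAL LOSS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study regression M–estimates whose loss is even in the residual, depends in any way on the carriers, and is selected by any data-dependent rule from a family of dimension $d$. The $p$ carriers are independent, symmetric and sub-Gaussian. The error density is smooth, symmetric and unimodal. The second moments of the normalized scores are bounded by a constant larger than the information bound. We show that, for all $p$ and $d$ and all small contamination fractions $\epsilon$, the smallest maximum bias in this class is of order

$$\epsilon\,\sqrt{1+\frac{p}{1+d+\epsilon p}}\;.$$

The lower bound covers every root of the estimating equations. For global minimizers of monotone losses we also solve Hampel's problem, with the exact constant, when $\epsilon\to0$ and $1+d=o(\epsilon p)$. The solution is the estimate of Yohai and Zamar, which ignores leverage altogether. At the other extreme, with $d$ of order $p$ and known central distributions of errors and carriers, minimizing the sample average of a single bounded loss gives error $O(\epsilon+\sqrt{p/n})$.

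*AMS subject classifications:* Primary 62F35, Secondary 62J05.

*Key Words:* Maximum bias, generalized M–estimates, auxiliary parameters, Hampel's problem, hypercontractivity.

**1. Introduction.** Let $(\mathbf x,y)$ follow the linear model

$$y=\theta_0'\mathbf x+u, \tag{1.1}$$

where $\mathbf x\in R^p$ has distribution $G_0$, $\mathrm E\,\mathbf x\mathbf x'=I$, and the error $u$ has distribution $F_0$ and is independent of $\mathbf x$. Write $H_{\theta_0}$ for the joint distribution and $|\cdot|$ for the Euclidean norm. The maximum bias of an estimating functional $\mathbf T$ is

$$B_{\mathbf T}(\epsilon)=\sup\big|\mathbf T\big((1-\epsilon)H_{\theta_0}+\epsilon H^*\big)-\theta_0\big|, \tag{1.2}$$

the supremum being over all $\theta_0$ and all distributions $H^*$ on $R^{p+1}$ (Huber, 1964).

Three orders of magnitude for (1.2) are familiar. The first, $\epsilon\sqrt p$, belongs to GM–estimates, which downweight leverage points (Krasker and Welsch, 1982; Martin, Yohai and Zamar, 1989). He and Simpson (1993) showed that no locally linear estimate avoids the factor $\sqrt p$ as $\epsilon\to0$.

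The second, $\sqrt\epsilon$, belongs to robust estimates which minimize a monotone criterion of the absolute residuals. It was found by Yohai and Zamar (1992, 1997). They also solved Hampel's problem for the M–estimates of this kind, finding the best compromise between the asymptotic variance and the coefficient of $\sqrt\epsilon$. Fixed values of $\epsilon$ are treated by Berrendero and Zamar (2001), Svarc, Yohai and Zamar (2002) and Berrendero, Mendes and Tyler (2007).

The third order, $\epsilon$, is the best possible. It is attained by projection estimates (Maronna and Yohai, 1993), by regression depth (Gao, 2020) and by filtering algorithms (Diakonikolas, Kane, Pensia and Pittas, 2023). None of these is defined by minimizing an average loss.

It is natural to ask whether a better loss would close the gap, and the known lower bounds do not decide this. The bound of He and Simpson keeps $p$ fixed. That of Yohai and Zamar covers neither leverage weights nor local minima. Prasad, Balakrishnan and Ravikumar (2019) and Mathieu (2022) give bounds for convex losses in the location model. In the positive direction, Pensia, Jog and Loh (2020) filter the carriers before computing Huber's estimate. For normal carriers they come within a factor $\sqrt{\log(1/\epsilon)}$ of the best order, in polynomial time and under a stronger form of contamination.

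We answer the question for losses of the form $\rho(\mathbf x,y-\theta'\mathbf x)$. Just as an M–estimate with general scale may use any scale estimate, we let any rule pick $\rho$ from a family of dimension $d$. Under the assumptions of Section 2, the smallest attainable maximum bias is of order

$$b(\epsilon,p,d)=\epsilon\sqrt{1+\frac{p}{1+d+\epsilon p}}. \tag{1.3}$$

The three familiar orders are special cases of (1.3), as Table 1 shows. In particular, about $\epsilon p$ auxiliary parameters are needed before the square root can be improved. About $p$ are necessary and sufficient for a bias that is linear in $\epsilon$ and free of the dimension.

| Range | Order of the minimax bias | Attained by |
|---|---|---|
| $1+d\le \epsilon p$ | $\sqrt\epsilon$ | the Yohai–Zamar estimate |
| $\epsilon p\le 1+d\le p$ | $\epsilon\sqrt{p/(1+d)}$ | the estimate of Section 4 (a GM–estimate if $d=0$) |
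| $p\le 1+d$ | $\epsilon$ | the estimate of Section 4 |

*Table 1. The three ranges of (1.3).*

The lower bounds use outliers that have high leverage in one direction, although no loss in the family can tell their carriers from ordinary ones. Hiding contamination in a random direction is the method of Diakonikolas, Kane and Stewart (2017). The use of hypercontractivity to show that a short message reveals little comes from communication complexity (Gavinsky et al., 2007). The upper bound rejects carriers with an outlying projection, in the spirit of the Stahel–Donoho estimate. Its proof is an interchange argument of the type in Nemhauser, Wolsey and Fisher (1978).

Section 2 states the main theorem and proves its lower bound. Section 3 shows that the Yohai–Zamar estimate solves Hampel's problem in high dimension even when leverage weights are allowed. Section 4 constructs the estimates which attain (1.3) and gives a finite-sample bound for them.

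**2. The maximum bias of M–estimates with a general loss.** We make the following assumptions, in which $\kappa$ is a fixed constant.

**A.1.** $F_0$ has an even, positive and continuously differentiable density $f_0$, with $f_0'(r)<0$ for $r>0$ and $f_0'(r)\to0$ as $r\to\infty$. The function $\Delta=-f_0'/f_0$ belongs to $L_3(F_0)$, and for all $t$

$$\big\|f_0(\cdot-t)/f_0-1-t\Delta\big\|_{L_3(F_0)}\le\kappa t^2e^{\kappa t^2}.$$

**A.2.** Under $G_0$ the coordinates $x_i$ are independent and symmetric, have variance one, and satisfy $\mathrm E\,e^{tx_i}\le e^{\kappa t^2}$ for all $t$.

Taylor's formula shows that the normal, logistic and Student densities satisfy **A.1**. Put $I_0=\mathrm E\,\Delta^2(u)$. We write $H_0$ for the model with $\theta_0=0$, and $\|\cdot\|$ for the norm of $L_2(H_0)$. Expectations without a subscript are under $H_0$.

DEFINITION 2.1. A *score* is a measurable function $\psi(\mathbf x,r)$ in $L_2(H_0)$, odd and locally integrable in $r$, and normalized by $\mathrm E\,\psi(\mathbf x,u)\Delta(u)=1$. Its *loss* is $\rho(\mathbf x,r)=\int_0^r\psi(\mathbf x,s)\,ds$. The score is *monotone* if $r\psi(\mathbf x,r)\ge0$, that is, if its loss is nondecreasing in $|r|$.

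A family $\Psi$ of scores is of *type* $(d,K)$ if

(i) $\|\psi\|\le K$ for all $\psi\in\Psi$;

(ii) for every $0<\delta\le1$, $\Psi$ contains a $K\delta$–net with at most $(e/\delta)^d$ elements.

When $\psi$ does not depend on $\mathbf x$, $\|\psi\|^2$ is the asymptotic variance of each estimated coefficient. Thus (i) is a bound on the loss of efficiency. Condition (ii) holds with $d=0$ for a single score, and it holds for any set of at most $e^d$ scores. For a Lipschitz parametric family it holds with $d$ proportional to the number of parameters.

DEFINITION 2.2. $\mathbf T$ is an *M–estimate based on* $\Psi$ if, for every $H$ occurring in (1.2), there is a $\psi\in\Psi$ such that $\mathbf T(H)$ is either a root of

$$\mathrm E_H\,\mathbf x\,\psi(\mathbf x,y-\theta'\mathbf x)=0 \tag{2.1}$$

or a local minimizer of

$$\mathrm E_H\,\rho(\mathbf x,y-\theta'\mathbf x). \tag{2.2}$$

It is a *global* M–estimate if $\mathbf T(H)$ is always a global minimizer of (2.2). It is of type $(d,K)$ if $\Psi$ is.

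As usual, two values of (2.2) are compared through the expectation of the difference of the losses. Nothing is assumed about the way $\psi$, or the root, is chosen. The definition includes GM–estimates with a given scatter matrix. It also includes smooth S– and MM–estimates, as long as their scale stays in a compact subset of $(0,\infty)$.

From now on $c$, $C$ and $\epsilon_0$ denote positive constants depending only on $F_0$, $\kappa$ and $K$.

THEOREM 2.1. *Assume* **A.1** *and* **A.2**, *and let $K^2>1/I_0$. For all $p\ge1$, $d\ge0$ and $0<\epsilon\le\epsilon_0$,*

$$c\,b(\epsilon,p,d)\le\inf_{\mathbf T}B_{\mathbf T}(\epsilon)\le C\,b(\epsilon,p,d),$$

*where the infimum is over the M–estimates of type $(d,K)$. The upper bound is attained by a global M–estimate with monotone scores, each of which has asymptotic covariance matrix at most $K^2I$.*

The upper bound is proved in Section 4. We begin with some expansions. For a score with $\|\psi\|\le K$ put

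$$\lambda_\psi(\mathbf x)=\int\psi(\mathbf x,r)\Delta(r)\,dF_0(r),\qquad N_\psi(\mathbf x)=\|\psi(\mathbf x,\cdot)\|_{L_{3/2}(F_0)},\qquad A_\psi=\mathrm E\,\mathbf x\mathbf x'\lambda_\psi(\mathbf x).$$

Then $\mathrm E\lambda_\psi=1$, $|\lambda_\psi|\le CN_\psi$ and $\|N_\psi\|\le\|\psi\|$. Since $\psi$ is odd, **A.1** and Hölder's inequality give

$$\Big|\int\psi(\mathbf x,u+t)\,dF_0(u)-t\lambda_\psi(\mathbf x)\Big|\le\kappa t^2e^{\kappa t^2}N_\psi(\mathbf x). \tag{2.3}$$

In the same way $\int|\psi(\mathbf x,u+t)|\,dF_0(u)\le Ce^{2\kappa t^2}N_\psi(\mathbf x)$, which justifies the uses of Fubini's theorem below. Integrating (2.3) in $t$ and using **A.2**, we find for $|\theta|\le c$

$$D_\psi(\theta):=\mathrm E\big[\rho(\mathbf x,u-\theta'\mathbf x)-\rho(\mathbf x,u)\big]=\tfrac12\theta'A_\psi\theta+O(|\theta|^3), \tag{2.4}$$

uniformly in $p$ and $\psi$. If $\psi$ is monotone and $t\ge0$, the integral in (2.3) equals

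$$\int_0^\infty\psi(\mathbf x,r)[f_0(r-t)-f_0(r+t)]\,dr\ge0 .$$

In that case $D_\psi$ is nonnegative and nondecreasing along rays from the origin.

The functions $x_ix_j$ $(i<j)$ and $x_i^2-1$ are orthogonal and have bounded norms. Bessel's inequality therefore bounds the Hilbert–Schmidt norm

$$\big\|\mathrm E(\mathbf x\mathbf x'-I)\lambda_\psi\big\|_{HS}\le C\|\psi\|. \tag{2.5}$$

For a score, the matrix on the left is $A_\psi-I$. The notations $\lambda_\psi$ and $N_\psi$, and the bound (2.5), also apply to differences of scores.

We now define the carriers of the outliers. For $0<\tau<1$ and $\sigma\in\{-1,1\}^p$ let

$$dG_\sigma=\prod_{i=1}^p(1+\tau\sigma_i\,\mathrm{sign}\,x_i)\,dG_0 .$$

Under $G_\sigma$ the coordinates remain independent, and their absolute values keep their distribution. Put $\alpha_i=\mathrm E|x_i|$, so that $c\le\alpha_i\le1$. The mean of $G_\sigma$ is $a\mathbf v_\sigma$, where

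$$\mathbf v_\sigma=(\sigma_i\alpha_i)_{i\le p}/|\alpha|,\qquad a=\tau|\alpha|,\qquad c\tau\sqrt p\le a\le\tau\sqrt p. \tag{2.6}$$

The next lemma says that a family of dimension $d$ misses a leverage $a$ that is small compared with $\sqrt{p/(1+d)}$.

LEMMA 2.1. *Assume* **A.1** *and* **A.2**. *Let $\Psi$ be of type $(d,K)$ and let $\tau^2(1+d)\le1/6$. Let $w_\psi(\mathbf x)$, $\psi\in\Psi$, be functions such that $\|w_\psi\|\le\Lambda\|\psi\|$ and $\|w_\psi-w_\phi\|\le\Lambda\|\psi-\phi\|$. Then there is a $\sigma$ such that, for all $\psi\in\Psi$,*

*(a)* $|\mathrm E_{G_\sigma}w_\psi-\mathrm E\,w_\psi|\le C\Lambda\tau\sqrt{1+d}$;

*(b)* $\mathrm E_{G_\sigma}N_\psi^{3/2}\le C$;

*(c)* $|\mathbf v_\sigma'A_\psi\mathbf v_\sigma-1|\le C\big(p^{-1/2}+(1+d)/p\big)$.

PROOF. Let $\sigma$ be uniform on the cube, write $\|\cdot\|_r$ for the corresponding norms, and put $q=2d+2$. Let $P_\tau$ be the operator which multiplies each Walsh function of degree $j$ by $\tau^j$. The hypercontractive inequality (Bonami, 1970) states that

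$$\|P_\tau g\|_q\le\|g\|_r\qquad\text{if }1<r\le q\text{ and }\tau^2\le\frac{r-1}{q-1}. \tag{2.7}$$

For any $w$ we have $\mathrm E_{G_\sigma}w=P_\tau g(\sigma)$, where $g(\omega)=\mathrm E\,w(\omega_1|x_1|,\dots,\omega_p|x_p|)$. The function $g$ has mean $\mathrm Ew$, and $\|g\|_r\le\|w\|_{L_r(G_0)}$.

Factor $P_\tau=P_{1/\sqrt{q-1}}P_{\tau\sqrt{q-1}}$. By (2.7) with $r=2$ and Parseval's identity,

$$\|\mathrm E_{G_\sigma}w-\mathrm Ew\|_q\le\tau\sqrt{q-1}\,\|w\|.$$

Next, $(\mathrm E_{G_\sigma}N_\phi^{3/2})^{2/3}$ is a seminorm in $\phi$. By (2.7) with $r=4/3$,

$$\big\|(\mathrm E_{G_\sigma}N_\phi^{3/2})^{2/3}\big\|_q\le\big\|\mathrm E_{G_\sigma}N_\phi^{3/2}\big\|_q^{2/3}\le\|N_\phi\|\le\|\phi\|.$$

Finally let $Q=\mathrm E(\mathbf x\mathbf x'-I)\lambda_\phi$. The diagonal part of $\mathbf v_\sigma'Q\mathbf v_\sigma$ is at most $C\|Q\|_{HS}/\sqrt p$ in absolute value. The remaining part is homogeneous of degree two in $\sigma$ and has $L_2$ norm at most $C\|Q\|_{HS}/p$. By (2.7) and (2.5),

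$$\|\mathbf v_\sigma'Q\mathbf v_\sigma\|_q\le C(p^{-1/2}+q/p)\|\phi\|.$$

Each of (a), (b) and (c) thus concerns a process $X(\psi)$ with

$$\|X(\psi)\|_q\le\eta K,\qquad\|X(\psi)-X(\phi)\|_q\le\eta\|\psi-\phi\|,$$

where $\eta$ has the order asserted in the lemma.

For $j\ge0$ take a $K2^{-j}$–net with at most $(e2^j)^d$ points. For $j\ge1$ link each of its points to a nearest point of the preceding net. Since $d/q\le1/2$, the largest increment of $X$ along these links has expectation at most

$$(e2^j)^{d/q}\,\eta K2^{1-j}\le C\eta2^{-j/2}.$$

Similarly, the maximum of $|X|$ on the first net has expectation at most $C\eta$. Every $\sigma$ has positive probability, so $X$ is continuous in $\psi$ for every $\sigma$. Summing over $j$ shows that $\sup_\Psi|X|$ has expectation at most $C\eta$. By Markov's inequality, some $\sigma$ satisfies the three bounds together. ∎

THEOREM 2.2. *Assume* **A.1** *and* **A.2**. *Let $\Psi$ be of type $(d,K)$, let $0<\epsilon<1/2$, and put $d_\epsilon=1+d+\epsilon p$. If $p\ge Cd_\epsilon$, there is one distribution $H=(1-\epsilon)H_0+\epsilon H^*$ such that, for every $\psi\in\Psi$, the ball*

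$$|\theta|<c\,\epsilon\sqrt{p/d_\epsilon}$$

*contains no root of (2.1) and no local minimizer of (2.2).*

PROOF. Apply Lemma 2.1 with $w_\psi=\lambda_\psi$ and $\tau=\tau_0/\sqrt{d_\epsilon}$. Take the constant $\tau_0\le 1/3$ so small that (a) gives $\mathrm E_{G_\sigma}\lambda_\psi\ge1/2$ for all $\psi$. Write $\mathbf v=\mathbf v_\sigma$. By (2.6), $a\ge c\sqrt{p/d_\epsilon}$ and $\epsilon a^2\le1$.

Let $\mu\in(0,1)$ be a small constant, to be fixed below. Since $p/d_\epsilon$ is large, we may suppose that $a\ge1/\mu$. Under $H^*$, let $\mathbf x\sim G_\sigma$ and $y=\mu+u$, with $u\sim F_0$ independent of $\mathbf x$.

Take $|\theta|\le\mu^2/a$ and put $t=\mu-\theta'\mathbf x$. Under $G_\sigma$, the variables $\mathbf v'\mathbf x-a$ and $\theta'\mathbf x/\mu^2$ are sub-Gaussian, with constants that do not depend on $\mu$. Since $1\le a\mu$, it follows for small $\mu$ that

$$\|(\mathbf v'\mathbf x)t-a\mu\|_{L_3(G_\sigma)}+\|(\mathbf v'\mathbf x)t^2e^{\kappa t^2}\|_{L_3(G_\sigma)}\le Ca\mu^2 .$$

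By (2.3), Hölder's inequality and Lemma 2.1(b),

$$\mathrm E_{H^*}\,\mathbf v'\mathbf x\,\psi(\mathbf x,y-\theta'\mathbf x)\ge a\mu\,\mathrm E_{G_\sigma}\lambda_\psi-Ca\mu^2\ge a\mu/4,$$

once $\mu$ is fixed small enough. Under $H_0$, (2.3) with $t=-\theta'\mathbf x$ bounds the corresponding expectation by $C|\theta|$ in absolute value. Hence

$$\mathrm E_H\,\mathbf v'\mathbf x\,\psi(\mathbf x,y-\theta'\mathbf x)\ge\epsilon a\mu/4-C|\theta|. \tag{2.8}$$

Because $\epsilon a\le1/a$, the ball $|\theta|<c\epsilon a$ lies within the range $|\theta|\le\mu^2/a$ when $c$ is small, and (2.8) is then positive on it. So this ball contains no root. Integrating (2.8) along $\mathbf v$ shows that (2.2) is strictly decreasing in that direction, so the ball contains no local minimizer. ∎

PROOF OF THE LOWER BOUND IN THEOREM 2.1. If $p\ge Cd_\epsilon$, use Theorem 2.2. Otherwise $b(\epsilon,p,d)\le C\epsilon$, and the classical two-point argument suffices. The total variation distance between $H_0$ and $H_\theta$ is at most $f_0(0)|\theta|$. For $|\theta|=\epsilon/f_0(0)$ their $\epsilon$–contamination neighborhoods therefore intersect, and every $\mathbf T$ has $B_{\mathbf T}(\epsilon)\ge\epsilon/(2f_0(0))$. ∎

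REMARK 2.1. The distribution in Theorem 2.2 is the same for all the scores. The bound therefore holds even if the score and the root are chosen by someone who knows $\theta_0$. In particular, it cannot be avoided by starting the iterations for (2.1) at an estimate with smaller bias.

**3. Hampel's problem when the loss may depend on the carriers.** For $0<\beta<\max|f_0'|$, the optimal score of Yohai and Zamar (1992, 1997) is

$$\psi_\beta=\frac{q_\beta}{\mathrm E\,q_\beta\Delta},\qquad q_\beta(r)=\mathrm{sign}(r)\Big(|\Delta(r)|-\frac{\beta}{f_0(r)}\Big)^+ .$$

It is continuous and has compact support, so its loss $\rho_\beta$ is bounded and Lipschitz. Put

$$V_\beta=\|\psi_\beta\|^2,\qquad\gamma_\beta=\sqrt{2\rho_\beta(\infty)} .$$

Then $V_\beta>1/I_0$, and $V_\beta\to1/I_0$ as $\beta\to0$.

Let $\mathbf T_\beta$ be the corresponding global M–estimate. At a contamination of $H_0$, any $\theta$ which does as well as $0$ in (2.2) satisfies $(1-\epsilon)D_{\psi_\beta}(\theta)\le\epsilon\rho_\beta(\infty)$. By (2.4) and monotonicity along rays, a minimizer exists for small $\epsilon$, and

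$$B_{\mathbf T_\beta}(\epsilon)\le\gamma_\beta\sqrt\epsilon+O(\epsilon),\quad\text{uniformly in }p. \tag{3.1}$$

For a general score with $A_\psi$ nonsingular, the average asymptotic variance of the $p$ coefficients is

$$V(\psi)=p^{-1}\,\mathrm E\,|A_\psi^{-1}\mathbf x\,\psi(\mathbf x,u)|^2 .$$

The following theorem shows that in high dimension no leverage weights improve on the pair $(V_\beta,\gamma_\beta)$, unless they come from a rich family.

THEOREM 3.1. *Assume* **A.1** *and* **A.2**, *and let $\epsilon\to0$ and $p\to\infty$ with $F_0$, $\kappa$, $K$ and $\beta$ fixed. Let $\mathbf T$ be a global M–estimate based on a family $\Psi$ of monotone scores with $\|\psi\|\le K$ and $\sup_\Psi V(\psi)\le V_\beta+o(1)$. Suppose that one of the following conditions holds.*

*(i) $\Psi$ is of type $(d,K)$ and $1+d=o(\epsilon p)$.*

*(ii) $G_0=\mathrm N(0,I)$, and each score has the form $\phi(\mathbf x'M\mathbf x,r)$. Here $\phi$ and the symmetric matrix $M\neq0$ may vary freely with the score, subject to $\sup\|M\|_{op}/\|M\|_{HS}=o(\epsilon)$.*

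*Then*

$$\liminf\frac{B_{\mathbf T}(\epsilon)}{\sqrt\epsilon}\ge\gamma_\beta=\lim\frac{B_{\mathbf T_\beta}(\epsilon)}{\sqrt\epsilon}.$$

PROOF. Fix $0<\gamma'<\gamma<\gamma_\beta$. All the limits below are uniform in $\psi\in\Psi$.

*Step 1: averaging over the carriers.* Let $\bar\psi(r)=\int\psi(\mathbf x,r)\,dG_0(\mathbf x)$, which is again a monotone score. Since $|\mathbf x|^2$ has mean $p$ and variance at most $Cp$,

$$\mathrm E\,(A_\psi^{-1}\mathbf x\psi)'(A_\psi\mathbf x\bar\psi)=\mathrm E\,|\mathbf x|^2\psi\bar\psi\ge p\|\bar\psi\|^2-C\sqrt p\,\|\bar\psi\|.$$

The left side is at most $\sqrt{pV(\psi)}\,\|A_\psi\|_{HS}\|\bar\psi\|$, and $\|A_\psi\|_{HS}\le\sqrt p+C$ by (2.5). Therefore

$$\|\bar\psi\|\le\sqrt{V_\beta}+o(1). \tag{3.2}$$

*Step 2: the height of the loss.* This step is the optimality argument of Yohai and Zamar in dual form. For $r>0$ we have $\Delta\le q_\beta+\beta/f_0$, with equality where $q_\beta>0$. Hence, for every $L>0$,

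$$1=\mathrm E\,\bar\psi\Delta\le\|\bar\psi\|\,\|q_\beta\|+2\beta\,\mathrm E\rho(\mathbf x,L)+K\|\Delta\,1_{\{|u|>L\}}\|,$$

whereas

$$1=\mathrm E\,\psi_\beta\Delta=\sqrt{V_\beta}\,\|q_\beta\|+\beta\gamma_\beta^2 .$$

By (3.2), we can fix $L$ and $\delta>0$ such that eventually $\mathrm E\rho(\mathbf x,L)\ge\gamma^2/2+2\delta$.

The linear map $\psi\mapsto\rho(\cdot,L)$ has norm at most $\Lambda=(\int_0^L1/f_0)^{1/2}$. So there is a fixed $L'$ such that $w_\psi=\min\{\rho(\cdot,L),L'\}$ eventually satisfies

$$\mathrm E\,w_\psi\ge\gamma^2/2+\delta. \tag{3.3}$$

*Step 3: the carriers of the outliers.* We claim that there is a distribution $G^*$, with covariance matrix at most $I$ and mean $a\mathbf v$ for a unit vector $\mathbf v$, such that

$$a\sqrt\epsilon\to\infty,\qquad\mathrm E_{G^*}w_\psi-\mathrm E\,w_\psi\to0,\qquad\mathbf v'A_\psi\mathbf v\to1. \tag{3.4}$$

In case (i), choose $\tau$ with $\tau^2(1+d)\to0$ and $\tau^2\epsilon p\to\infty$. Then take the distribution $G_\sigma$ of Lemma 2.1.

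In case (ii), normalize $\|M\|_{HS}=1$ and let $\eta=\sup\|M\|_{op}$. Choose $a$ with $a^2\epsilon\to\infty$ and $a^2\eta\to0$, and let $G^*=\mathrm N(a\mathbf v,I)$ for any unit vector $\mathbf v$. Given $\mathbf v'\mathbf x=t$, under either $G_0$ or $G^*$, the variable $\mathbf x'M\mathbf x$ is distributed as

$$g(\mathbf z)=\mathbf z'M\mathbf z+2t\,\mathbf v'M\mathbf z+t^2\,\mathbf v'M\mathbf v,$$

with $\mathbf z$ standard normal on $\mathbf v^\perp$. Uniformly in $|t|\le2a$, its mean is $\mathrm{tr}\,M+o(1)$ and its variance is $2+o(1)$.

By Theorem 2.2 of Chatterjee (2009), the total variation distance from $g(\mathbf z)$ to the normal law with the same mean and variance is at most

$$2\sqrt5\,(\mathrm E|\nabla g|^4)^{1/4}(\mathrm E\|\nabla^2g\|_{op}^4)^{1/4}/\mathrm{Var}\,g=O(\eta).$$

All these conditional laws are thus within $o(1)$ of $\mathrm N(\mathrm{tr}\,M,2)$. Moreover $|\mathbf v'\mathbf x|\le2a$ with probability tending to one under both $G_0$ and $G^*$. Since $w_\psi$ is a function of $\mathbf x'M\mathbf x$ with values in $[0,L']$, the second limit in (3.4) follows.

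It also follows that, under $G_0$, the law of $(\mathbf v'\mathbf x,\mathbf x'M\mathbf x)$ is within $o(1)$ of the product of its marginals in total variation. The variable $((\mathbf v'\mathbf x)^2-1)\lambda_\psi$ has mean zero under the product, and a bounded moment of order $3/2$ under both laws. Its mean under $G_0$, which is $\mathbf v'A_\psi\mathbf v-1$, therefore tends to zero. This proves (3.4).

*Step 4: the contamination.* Put $\theta^*=\gamma\sqrt\epsilon\,\mathbf v$. Under $H^*$, let $\mathbf x\sim G^*$ and $y=\theta^{*\prime}\mathbf x$.

If $|\theta|\le\gamma'\sqrt\epsilon$, the residual $(\theta^*-\theta)'\mathbf x$ of an outlier has mean at least $(\gamma-\gamma')a\sqrt\epsilon$ and variance at most $4\gamma^2\epsilon$. It exceeds $L$ with probability tending to one, uniformly in $\theta$. By (3.3) and (3.4),

$$\mathrm E_{H^*}\rho(\mathbf x,y-\theta'\mathbf x)\ge\gamma^2/2+\delta-o(1).$$

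At $\theta^*$ the outliers have zero loss. Also $D_\psi(\theta)\ge0$, and $D_\psi(\theta^*)=\epsilon(\gamma^2/2+o(1))$ by (2.4) and (3.4). So at $H=(1-\epsilon)H_0+\epsilon H^*$, the value of (2.2) at $\theta$ exceeds its value at $\theta^*$ by at least $\epsilon(\delta-o(1))$.

Hence $|\mathbf T(H)|>\gamma'\sqrt\epsilon$ eventually, which proves the inequality in the theorem. Both (i) and (ii) imply $\epsilon p\to\infty$. Applying case (i) to the single score $\psi_\beta$, together with (3.1), gives the equality. ∎

REMARK 3.1. Case (ii) covers weights based on the Mahalanobis distance from the origin, computed with any scatter estimate whose condition number is $o(\epsilon\sqrt p)$.

REMARK 3.2. For normal errors and efficiency 0.95, Yohai and Zamar (1992) report $\gamma_\beta=2.78$. Under the conditions of Theorem 3.1, leverage weights with that efficiency cannot lower this coefficient.

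**4. Estimates which attain the bound.** We apply $\rho_\beta$ to the observations whose carriers lie in a region $R$, and treat $R$ as an auxiliary parameter. The family of regions can be kept small because a crude approximation to a direction is enough to catch points that lie far out along it.

We use three standard facts on empirical processes (see Boucheron, Lugosi and Massart, 2013, Chapters 11–13). Here the $\varepsilon_i$ are independent random signs.

**F.1.** For a class of sets of Vapnik–Chervonenkis (VC) dimension $V$ and any $m$ points $z_i$, $\mathrm E\sup_U|\sum_i\varepsilon_i1_U(z_i)|\le C\sqrt{Vm}$. By symmetrization, the expected uniform error of the empirical measure is at most $C\sqrt{V/m}$.

**F.2.** If the functions $\varphi_i$ are 1–Lipschitz and vanish at zero, then $\mathrm E\sup_t|\sum_i\varepsilon_i\varphi_i(t_i)|\le2\,\mathrm E\sup_t|\sum_i\varepsilon_it_i|$, for $t$ in any bounded set.

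**F.3.** (Talagrand's inequality.) Let $Z$ be the uniform error of averages of $m$ independent observations, over a separable class of functions bounded by $b$ with variances at most $s^2$. Then $Z\le C(\mathrm EZ+s\sqrt{z/m}+bz/m)$ with probability at least $1-e^{-z}$.

LEMMA 4.1. *For $0<s\le t/2$ there is a family $\mathcal W$ of half-spaces $\{\mathbf x:\mathbf z'\mathbf x>s\}$, $|\mathbf z|=1$, with*

$$\log\#\mathcal W\le\log p+C(1+ps^2/t^2),$$

*such that, for every unit vector $\mathbf v$ and every finite measure $\nu$ on $R^p$,*

$$\nu\{\mathbf v'\mathbf x>t\}\le3\max_{W\in\mathcal W}\nu(W).$$

PROOF. Let $\mathbf z$ be uniform on the unit sphere, and let $\pi$ be the probability of the cap $\{\mathbf z'\mathbf v\ge s/t\}$. Represent $\mathbf z$ as the direction of a standard normal vector. It lies in the cap if that vector has component at least $2\sqrt p\,s/t$ along $\mathbf v$, and orthogonal component of squared length at most $3p$. Hence $\log(1/\pi)\le C(1+ps^2/t^2)$.

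Suppose that $\mathbf v'\mathbf x>t$. Every $\mathbf z$ in the cap with $\mathbf z'(\mathbf x-(\mathbf v'\mathbf x)\mathbf v)\ge0$ satisfies $\mathbf z'\mathbf x>s$. By symmetry, the part of the cap where $\mathbf z'\mathbf x>s$ has probability at least $\pi/2$.

Intersections of two half-spaces have VC dimension $O(p)$. By **F.1**, there is a list of at most $Cp/\pi^2$ unit vectors whose empirical measure is within $\pi/8$ of the uniform measure on all these sets. Let $\mathcal W$ consist of the corresponding half-spaces. For any $\mathbf v$ and any $\mathbf x$ with $\mathbf v'\mathbf x>t$, at least a fraction $(3\pi/8)/(9\pi/8)=1/3$ of the listed vectors in the cap satisfy $\mathbf z'\mathbf x>s$. Integrating with respect to $\nu$ proves the lemma. ∎

Given $K^2>1/I_0$, fix $\beta$ with $V_\beta<K^2$. For a real number $k$ with $1\le k\le p$ and a large constant $S$, put

$$\ell=\log(ep/k),\qquad J=\lceil\log_4k\rceil,\qquad t_j=S2^j\sqrt{p/k},\qquad s_j=\tfrac12S\sqrt{j+\ell}.$$

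Since $j+\ell\le4^j\ell$ and $\ell\le p/k$, we have $s_j\le t_j/2$. Let $\mathcal W_j$ be the family given by Lemma 4.1 for $(s_j,t_j)$.

A *configuration* is a choice of $3^j$ half-spaces $W_{ji}\in\mathcal W_j$ for each $0\le j<J$, with repetitions allowed. Its *region* is

$$R=\{|\mathbf x|\le S\sqrt p\}\setminus\bigcup_{j,i}W_{ji}.$$

With $g_0=1+\mathrm E\rho_\beta(u)$, define the bounded loss

$$\mathcal L(\theta,R;\mathbf x,y)=1_R(\mathbf x)\big[1+\rho_\beta(y-\theta'\mathbf x)\big]-g_0\,G_0(R). \tag{4.1}$$

Let $\mathbf T^{(k)}(H)$ be the first component of any pair $(\theta,R)$ which minimizes $\mathrm E_H\mathcal L$. The first term of (4.1) rewards the rejection of observations. The second cancels the average reward for rejecting good ones.

The estimate $\mathbf T^{(k)}$ is a global M–estimate based on the monotone scores

$$\psi_R(\mathbf x,r)=1_R(\mathbf x)\psi_\beta(r)/G_0(R).$$

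LEMMA 4.2. *Assume* **A.1** *and* **A.2**. *There are constants $S$ and $C_1$, independent of $p$ and $k$, such that:*

*(a) there are at most $e^{C_1k\ell}\le e^{C_1p}$ configurations;*

*(b) $G_0(W)\le9^{-j}$ for $W\in\mathcal W_j$;*

*(c) the asymptotic covariance matrix $V_\beta(\mathrm E\,\mathbf x\mathbf x'1_R)^{-1}$ of each $\psi_R$ is at most $K^2I$;*

*(d) the scores $\psi_R$ form a family of type $(C_1k,K)$, and of type $(0,K)$ if $k=1$.*

PROOF. The logarithm of the number of configurations is at most

$$\sum_{j<J}3^j\big(\log p+C+Ck(j+\ell)4^{-j}\big)\le Ck^{4/5}(\ell+\log k)+Ck\ell\le C_1k\ell .$$

This proves (a).

By **A.2**, $G_0(W)\le\exp(-s_j^2/(4\kappa))$ for $W\in\mathcal W_j$. Given $0<\eta<1$, we can take $S$ so large that this is at most $\eta\,9^{-j}e^{-2\ell}$, and that $G_0\{|\mathbf x|>S\sqrt p\}\le\eta$. This gives (b).

Each region then differs from the ball by a set of probability at most $2\eta e^{-2\ell}$, and $G_0(R)\ge1-2\eta$. Thus $\mathrm E\,\mathbf x\mathbf x'1_R\ge(1-C\sqrt\eta)I$, which gives (c) for small $\eta$.

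For small $\eta$ we also have $\|\psi_R\|^2=V_\beta/G_0(R)\le K^2$, and any two scores are within $C\sqrt\eta\,e^{-\ell}\le Ke^{-\ell}$ of each other. If $\delta\ge e^{-\ell}$, one score is therefore a $K\delta$–net. If $\delta<e^{-\ell}$, the whole family has at most $\delta^{-C_1k}$ members, by (a). When $k=1$ the only region is the ball. This proves (d). ∎

We treat the bias and the finite-sample error together. Let $\hat H$ be the empirical distribution of $m\ge p$ independent observations from $H_0$, and put $\zeta=\sqrt{p/m}$. For $U\subset R^p$ define

$$\xi_\theta(U)=\int1_U(\mathbf x)\big[1+\rho_\beta(y-\theta'\mathbf x)\big]\,d(\hat H-H_0).$$

LEMMA 4.3. *Assume* **A.1** *and* **A.2**, *and let $\mathcal U$ be a fixed family of at most $e^{C_2p}$ measurable sets. With probability at least $1-e^{-p}$, for all $U\in\mathcal U$ and all $\theta$,*

$$|\xi_\theta(U)|\le C\zeta,\qquad\xi_\theta(U)\ge-C\zeta\sqrt{G_0(U)}, \tag{4.2}$$

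$$|\xi_\theta(U)-\xi_0(U)|\le C\zeta^{1/2}\max(|\theta|,\zeta)^{3/2}. \tag{4.3}$$

*Here $C$ also depends on $C_2$.*

PROOF. The function $\rho_\beta(y-\theta'\mathbf x)$ is a mixture, of total mass $\rho_\beta(\infty)$, of indicators of the sets $\{|y-\theta'\mathbf x|>r\}$. These sets form a class of VC dimension $O(p)$. Symmetrizing, and applying **F.1** to the observations with $\mathbf x\in U$, we get $\mathrm E\sup_\theta|\xi_\theta(U)|\le C\zeta\sqrt{G_0(U)}$.

Now apply **F.3** with $z=(C_2+3)p$. With probability at least $1-e^{-3p}$, all $U\in\mathcal U$ satisfy

$$\sup_\theta|\xi_\theta(U)|\le C\big(\zeta\sqrt{G_0(U)}+\zeta^2\big).$$

This gives the first part of (4.2), and the second when $G_0(U)\ge\zeta^2$. When $G_0(U)<\zeta^2$, use the trivial bound $\xi_\theta(U)\ge-CG_0(U)$.

On $|\theta|\le t$, symmetrization and **F.2** give $\mathrm E\sup|\xi_\theta(U)-\xi_0(U)|\le Ct\zeta$. The functions involved are bounded and have variances at most $Ct^2$. Apply **F.3** with $t=2^l\zeta$ and $z=(C_2+3)p\,2^l$, for $l=0,1,\dots$. The resulting bound is $C2^{3l/2}\zeta^2=C\zeta^{1/2}t^{3/2}$. The failure probabilities, summed over $l$ and $U$, are at most $2e^{-3p}$. This proves (4.3). ∎

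THEOREM 4.1. *Assume* **A.1** *and* **A.2**, *and let $K^2>1/I_0$.*

*(a) For $\epsilon\le\epsilon_0$ and $1\le k\le p$,*

$$B_{\mathbf T^{(k)}}(\epsilon)\le C\epsilon\sqrt{p/k}.$$

*(b) Let a sample of size $n$ consist of $(1-\epsilon)n$ independent observations from (1.1) and $\epsilon n$ arbitrary added points, which may depend on those observations. Suppose that $\epsilon+\sqrt{p/n}\le\epsilon_0$. With probability at least $1-e^{-p}$, every minimizer $(\hat\theta,\hat R)$ of the sample average of (4.1), with $k=p$, satisfies*

$$|\hat\theta-\theta_0|\le C\big(\epsilon+\sqrt{p/n}\big).$$

PROOF. By regression equivariance we take $\theta_0=0$. Write $H=(1-\epsilon)\hat H+\epsilon H^*$. In (a) we set $\hat H=H_0$ and $\zeta=0$, so that (4.2) and (4.3) are trivial. In (b) we set $m=(1-\epsilon)n$.

For a configuration, let $U_{ji}$ be the set of points of the ball which lie in $W_{ji}$ and in no half-space with another index. These sets are disjoint. Let $\mathcal U$ consist of the sets

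$$R,\qquad\bigcup_iU_{ji},\qquad(R\cup U_{ji})\cap W\quad(W\in\mathcal W_j),$$

over all configurations and indices. By Lemma 4.2(a), $\#\mathcal U\le e^{Cp}$. We work on the event of Lemma 4.3.

*Step 1: a preliminary bound.* Let $h(t)=\mathrm E[\rho_\beta(u-t)-\rho_\beta(u)]$, so that $0\le h(t)\le Ct^2$. By (2.4), Lemma 4.2(c) and monotonicity along rays,

$$\mathrm E\,1_Rh(\theta'\mathbf x)\ge c\min(1,|\theta|^2).$$

Since $\rho_\beta$ is bounded and Lipschitz, any pair $(\theta,R)$ which does as well as $(0,R)$ satisfies

$$c\min(1,|\theta|^2)\le|\xi_\theta(R)-\xi_0(R)|+C\epsilon\,\mathrm E_{H^*}1_R\min(1,|\theta'\mathbf x|). \tag{4.4}$$

For small $\epsilon_0$, (4.2) now gives $|\theta|^2\le C(\epsilon+\zeta)\le1$. In particular minimizers exist. Let $(\theta,R)$ be one, and fix a configuration with region $R$.

*Step 2: interchanging one half-space.* With $\theta$ held fixed, the criterion is the value at $R$ of the signed measure

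$$\Gamma(U)=\nu(U)-\epsilon g_0G_0(U)+(1-\epsilon)\xi_\theta(U),$$

where

$$\nu(U)=(1-\epsilon)\,\mathrm E\,1_Uh(\theta'\mathbf x)+\epsilon\,\mathrm E_{H^*}1_U\big[1+\rho_\beta(y-\theta'\mathbf x)\big].$$

The measure $\nu$ satisfies $\nu(U)\ge\epsilon H^*(\mathbf x\in U)$. By Step 1 its total mass is at most $C(\epsilon+\zeta)$.

Fix $j<J$. By (4.2), $\Gamma(\bigcup_iU_{ji})\le C(\epsilon+\zeta)$. Hence one of the $3^j$ indices $i$ has

$$\Gamma(U_{ji})\le C(\epsilon+\zeta)3^{-j}.$$

Replacing $W_{ji}$ by any $W\in\mathcal W_j$ changes the region to $(R\cup U_{ji})\setminus W$. This cannot lower the criterion, so

$$\Gamma\big((R\cup U_{ji})\cap W\big)\le\Gamma(U_{ji}).$$

By (4.2) and Lemma 4.2(b), the left side is at least

$$\epsilon H^*(\mathbf x\in R\cap W)-\epsilon g_09^{-j}-C\zeta3^{-j}.$$

Thus $\epsilon H^*(\mathbf x\in R\cap W)\le C(\epsilon+\zeta)3^{-j}$ for all $W\in\mathcal W_j$. By Lemma 4.1, for every unit vector $\mathbf v$,

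$$\epsilon H^*\big(\mathbf x\in R,\ |\mathbf v'\mathbf x|>t_j\big)\le C(\epsilon+\zeta)3^{-j}. \tag{4.5}$$

*Step 3: conclusion.* On $R$ we have $|\mathbf v'\mathbf x|\le S\sqrt p\le t_J$. Summing (4.5) over the levels gives

$$\epsilon\,\mathrm E_{H^*}1_R|\mathbf v'\mathbf x|\le\epsilon t_0+C(\epsilon+\zeta)\sum_{j<J}t_{j+1}3^{-j}\le C(\epsilon+\zeta)\sqrt{p/k}.$$

Substituting this and (4.3) in (4.4), we obtain

$$c|\theta|^2\le C\zeta^{1/2}\max(|\theta|,\zeta)^{3/2}+C(\epsilon+\zeta)\sqrt{p/k}\,|\theta|.$$

Therefore $|\theta|\le C(\epsilon+\zeta)\sqrt{p/k}$, which proves both parts. ∎

PROOF OF THE UPPER BOUND IN THEOREM 2.1. If $1+d\le\epsilon p$, then $b(\epsilon,p,d)\ge\sqrt{\epsilon/2}$, and $\mathbf T_\beta$ attains the bound by (3.1).

Otherwise take $k=\min\{p,\max(1,d/C_1)\}$. By Lemma 4.2, $\mathbf T^{(k)}$ is of type $(d,K)$ and its scores satisfy the covariance bound. By Theorem 4.1(a),

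$$B_{\mathbf T^{(k)}}(\epsilon)\le C\epsilon\sqrt{1+p/(1+d)}\le C\,b(\epsilon,p,d).\qquad∎$$

REMARK 4.1. The threshold in Theorem 3.1(i) has the right order. Apply Theorem 2.1 with $K^2$ equal to the variance bound of Theorem 3.1. If $\epsilon\to0$ and $(1+d)/(\epsilon p)\to\infty$, we obtain a global M–estimate with monotone scores which meets that variance bound and has maximum bias $o(\sqrt\epsilon)$.

REMARK 4.2. For normal errors and carriers, the rate in Theorem 4.1(b) is minimax among all estimates (Gao, 2020). The loss (4.1) depends on neither $\epsilon$ nor $n$. It does depend on $F_0$ and $G_0$, and we claim neither affine equivariance nor a fast algorithm for its minimizer. The lower bounds of Sections 2 and 3 allow the estimate the same knowledge of $F_0$ and $G_0$.
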